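\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}

\title{Stochastic Semidefinite Programming\\ at the Optimal Dimension-Free Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many semidefinite programs (SDPs) in data analysis have one row per datapoint and one constraint per entry. Stochastic Frank-Wolfe methods sample the data of such a program, but they still optimize over the whole $n\times n$ variable. We show that the variable can be sampled too. We consider trace-bounded SDPs with convex Lipschitz costs and constraints on entries, small groups of entries, and row sums. Our algorithm draws $N$ datapoints and computes each row of a factor of the solution from its interactions with these points, in time polynomial in $N$. On every input, the expected objective residual and feasibility gap are $\tO(N^{-1/2})$, with no dependence on $n$ and no duality assumption. Together with lower bounds for all adaptive algorithms, this determines how much data an entrywise SDP requires at accuracy $\eps$: $\widetilde\Theta(\eps^{-2})$ datapoints and $\eps^{-4\pm o(1)}$ entries for the optimal value, and $\widetilde\Theta(n\eps^{-2})$ entries for a solution.
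\end{abstract}

\section{Introduction}

We study semidefinite programs whose rows and columns are indexed by $n$ datapoints:
\begin{equation}\label{eqn:P}\tag{P}
F^\star:=\min_{K\in\cX}\ \max_{1\le j\le p}F_j(K),\qquad
F_j(K)=\E\,\ell_j\big(\mathbf{x};K[\mathbf{x}]\big)+\E_x\,\psi_j\big(x;\E_yK_{xy}\big).
\end{equation}
The ingredients are as follows.\\
$\triangleright$~ $\cX=\{K\in\mathbb{S}^n_+:\tr K\le n,\ K_{xx}\le b\text{ for all }x\}$, where $b\in[1,\infty]$.\\
$\triangleright$~ The indices $x$, $y$ and the components of $\mathbf{x}=(x_1,\dots,x_r)$ are independent and uniform in $[n]$.\\
$\triangleright$~ $K[\mathbf{x}]=(K_{x_ix_{i'}})_{i<i'}$ lists the entries that link the points of $\mathbf{x}$.\\
$\triangleright$~ $\ell_j(\mathbf{x};\cdot)$ and $\psi_j(x;\cdot)$ are convex, $1$-Lipschitz for the $\ell_1$ norm, and at most $1$ in absolute value at the origin.

We call such an $F_j$ a \emph{local function}. The losses may depend on the datapoints in an arbitrary way. The arity $r\ge2$ and the number $p$ are constants, and other trace bounds or Lipschitz constants follow by scaling.

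Two cases are of particular interest.\\
(i) \emph{A Lipschitz objective.} This is \eqref{eqn:P} with $p=1$.\\
(ii) \emph{Constraints.} For local functions $f$ and $c$, with $c\ge0$ on $\cX$, we want
\begin{equation}\label{eqn:C}
f^\star:=\min\{f(K):K\in\cX,\ c(K)=0\}.
\end{equation}
Typically the feasibility gap $c(K)$ is the average violation of $n^r$ affine constraints, one for each tuple, and of $n$ constraints on the row sums.

This paper makes the following contributions.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item[$\triangleright$] We give an algorithm that solves \eqref{eqn:P} from $N$ sampled datapoints with error $\tO(N^{-1/2})$. It estimates $F^\star$ in time $\mathrm{poly}(N)$ and returns a factorized solution in time $n\cdot\mathrm{poly}(N)$ (Theorem~\ref{thm:main}).
\item[$\triangleright$] We obtain the same rate for both the objective residual and the feasibility gap in \eqref{eqn:C}. No dual solution enters the bounds (Theorem~\ref{thm:constr}).
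\item[$\triangleright$] We prove that this use of data is optimal up to lower-order factors. In particular, even an adaptive algorithm must read $\eps^{-4+o(1)}$ entries to estimate $F^\star$ within $\eps$ (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Motivation: Solving an SDP from a Few Datapoints}

Locatello, Yurtsever, Fercoq and Cevher \cite{LYFC} introduced a stochastic Frank-Wolfe method, SHCGM, so that an SDP could be solved without holding all of its data at once. After $T$ stochastic gradients, its objective residual is $\mathcal{O}(T^{-1/3})$. Under strong duality, its feasibility gap is $\mathcal{O}(T^{-5/12})$. They asked whether the rate and the sample complexity can be improved.

\paragraph{Example: Clustering.}
Their main example is the $k$-means relaxation of Peng and Wei \cite{PW}. For points $a_1,\dots,a_n$ in the unit ball, $k\ge2$, and $D_{xy}=\norm{a_x-a_y}^2$, it reads
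\begin{equation}\label{eqn:PW}
\text{minimize}\quad\tfrac1{2n}\ip{D}{X}\quad\text{subject to}\quad X\succeq0,\quad\tr X\le k,\quad X1=1,\quad X\ge0.
\end{equation}
SHCGM builds each gradient from a small set of datapoints. However, each iteration still handles all $n^2$ sign constraints, and a point affects the objective only after it has been drawn. A better rate in $T$ would remove neither obstacle.

We therefore count datapoints rather than gradients. How many of them determine the solution of the whole program, and can that solution be computed from them efficiently? We show that $\tO(\eps^{-2})$ points suffice. Besides \eqref{eqn:PW}, the template covers the relaxations of Max-Cut, Max-$k$-Cut, bisection and correlation clustering on dense graphs. For these, take $b=1$ and raise the diagonal to $1$ at the end. Triangle inequalities correspond to $r=3$.

\subsection{Notation and Preliminaries}

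We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{\cdot}_{L^2}$ for the root mean square of either one. The letter $C$ denotes constants that depend only on $r$ and $p$, and $\tO$ hides powers of $\log N$ or $\log(1/\eps)$. A \emph{feature map} $\phi$ on $[n]$ represents the matrix $K_{xy}=\ip{\phi(x)}{\phi(y)}$.

\textbf{Oracle.} Reading an \emph{entry} means obtaining the losses of one tuple. We count their values and subgradients at unit cost, and running times are in arithmetic operations.

\textbf{Clipping.} To \emph{clip} a finite family of vectors, we shorten every vector of length greater than $B$ to length $B$. Here $B\in[1,\infty]$ is the largest level for which the resulting mean squared length is at most $1$.

\section{The Leave-One-In Method}\label{sec:alg}

It is easy to restrict \eqref{eqn:P} to a sample. The difficulty is to go back. Each new point receives its feature vector by looking only at the sample, whereas almost all costs and constraints involve new points alone. These separate choices must be compatible with each other. We achieve this by regularizing the sampled program and reading the features from the symmetric square root of its solution.

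Fix $N\ge4r$ and put
\[
m=N-r,\qquad Z=[m],\qquad\alpha=N^{-1/2},\qquad\tau=N^{-2},\qquad L=\log N.
\]
Suppose that the slots $i\in S\subseteq[N]$ hold datapoints $z_i\in[n]$, possibly with repetitions. Define
\begin{align*}
\cD_S&=\{X\in\mathbb{S}_+^N:X_{ii}\le b/N\text{ for }i\in S,\ X_{ii}=0\text{ for }i\notin S\},\\
F_{S,j}(X)&=\frac{(N-r)!}{N!}\sum_I\ell_j\big(z_I;NX[I]\big)+\frac1N\sum_{i\in S}\psi_j^\alpha\big(z_i;(X1)_i\big).
\end{align*}
Here $I$ ranges over ordered $r$-tuples of distinct slots of $S$, and $\psi^\alpha_j$ is the Moreau envelope of $\psi_j$ with parameter $\alpha$. We write $F_S(X)\in\R^p$ for the vector of these values. The regularizer is a shifted matrix entropy,
\[
R(X)=\tr h(X),\qquad h(t)=(t+\tau)\log(1+t/\tau)-t.
\]
The sampled program minimizes, over $X\in\cD_S$ with $\tr X<1$,
\begin{equation}\label{eqn:J}
J_S(X)=\alpha\log\sum_{j=1}^p e^{F_{S,j}(X)/\alpha}+\alpha R(X)-\alpha\log(1-\tr X).
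\end{equation}
By strict convexity it has a unique minimizer $X_S$. We set $A_S=X_S^{1/2}$.

\begin{algorithm}[ht]
\caption{Leave-one-in}\label{alg}
\begin{algorithmic}
\STATE Draw $z_1,\dots,z_N$ independently and uniformly from $[n]$.
\STATE $\widehat F=\min J_{[N]}$ \hfill (estimate of the optimal value)
\FOR{$x\in[n]$}
\STATE Put $x$ in slot $N$ and compute $A=A_{Z\cup\{N\}}$.
\STATE $\phi(x)=\sqrt N\,(A_{N,i})_{i\in Z}$
\ENDFOR
\STATE Clip the vectors $\phi(x)$. They represent the output $\widehat K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Lipschitz objectives]\label{thm:main}
For every instance of \eqref{eqn:P}, the output $\widehat K$ belongs to $\cX$, has rank less than $N$, and satisfies
\[
\max_j\E F_j(\widehat K)-F^\star\le\frac{C\log^2N}{\sqrt N},
\qquad
\E|\widehat F-F^\star|\le\frac{C\log^2N}{\sqrt N}.
\]
These bounds are attained with $\mathrm{poly}(N)$ operations for $\widehat F$ and for each vector $\phi(x)$.
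\end{theorem}

\textit{Proof sketch.} The complete proof is in Appendices~\ref{app:stab}--\ref{app:inexact}.\\
(i) The square root of the solution is stable: $\sum_{y\in S}\norm{A_S-A_{S\setminus y}}_F^2\le C\log^2N$ for every sample (Lemma~\ref{lem:stab}).\\
(ii) By exchangeability, adding one point moves the feature vector of another by only $\tO(N^{-1/2})$. Thus $r$ points that are inserted separately have nearly the same inner products as if they were inserted together.\\
(iii) Averages over the sample are close to averages over all points (Lemma~\ref{lem:avg}). This controls the row sums and the cost of clipping (Lemma~\ref{lem:clip}).\\
(iv) The restriction of an optimal $K$ to the sample bounds $\widehat F$ from above.\hfill$\square$

Step (i) is the main point. A datapoint has weight about $1/N$ in \eqref{eqn:J}, so a direct comparison of objective values gives squared distances of order $1/(\alpha N)=N^{-1/2}$. We need $1/N$. We gain the missing factor by using convexity in the variable $X$ and Lipschitz continuity in its factor.

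\begin{theorem}[Constraints]\label{thm:constr}
Suppose that \eqref{eqn:C} is feasible, and let $0<\eps\le1/2$. From $\mathcal{O}(\eps^{-2}\log^5(1/\eps))$ sampled datapoints and the interactions of each point with them, one can compute a factorized $\widehat K\in\cX$ in time $n\cdot\mathrm{poly}(1/\eps)$ such that
\[
\E f(\widehat K)-f^\star\le\eps,\qquad\E\,c(\widehat K)\le\eps.
\]
\end{theorem}

\textit{Proof sketch.} We apply Theorem~\ref{thm:main} to $\max\{f-v,c\}$. The value estimates locate a suitable level $v$, and one further run gives the solution.\hfill$\square$

\begin{corollary}[Clustering]\label{cor:PW}
For any points in the unit ball, their inner products with $(k/\eps)^2\,\mathrm{polylog}(k/\eps)$ sampled points suffice to compute the following in time $n\cdot\mathrm{poly}(k/\eps)$: a factorized $X\succeq0$ with $\tr X\le k$ and $X1=1$, whose expected cost exceeds the optimum of \eqref{eqn:PW} by at most $\eps$, and for which $\E\frac1n\sum_{x,y}\max\{-X_{xy},0\}\le\eps$.
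\end{corollary}

\textbf{Remark (Data read).} For $r=2$, Algorithm~\ref{alg} reaches accuracy $\eps$ after reading $\tO(\eps^{-4})$ entries for the value and $\tO(\eps^{-2})$ more for each row. When $b=1$, clipping does nothing. Any entry of $\widehat K$ is then available in time independent of $n$.

\textbf{Remark (Comparison to SHCGM).} The two methods use different oracles. SHCGM allows general linear maps and measures infeasibility in the Euclidean norm. We use the local structure of \eqref{eqn:P} and measure the average violation. Our method is not projection-free, but it factorizes only $N\times N$ matrices.

\section{Related Works}

\textbf{Conditional gradient methods.} SHCGM extends the deterministic homotopy method of \cite{YFLC}. Later variants also sample the constraints \cite{VAHC,Dresdner}, or sketch the iterate to save storage \cite{YTFUC}. Projection-free methods with $\mathcal{O}(\eps^{-2})$ stochastic subgradients are known for non-smooth objectives \cite{TJNO} and for functional constraints \cite{AN}. Sublinear-time SDP solvers \cite{GH,BDGV} avoid reading the whole input. All of these methods iterate in a space whose dimension grows with $n$.

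\textbf{Subsampling.} The Max-Cut value of a dense graph can be estimated from a random induced subgraph \cite{GGR}. The classical bounds use about $\eps^{-4}$ vertices \cite{AVKK,RV}. The closest result to ours is by Barak, Hardt, Holenstein and Steurer \cite{BHHS}. They show that $\mathrm{poly}(1/\eps)$ variables preserve the value of a dense SDP with Lipschitz payoffs and bounded vectors. Their proof discretizes the vectors, and it also covers sparser instances and several vectors per variable. For our class, Theorem~\ref{thm:main} gives the optimal exponent, needs only a trace bound, and produces a solution in polynomial time.

For a linear objective with $b=\infty$, estimating $F^\star$ is an eigenvalue problem. Swartworth and Woodruff \cite{SW25}, improving on \cite{BDDMR}, showed that $\tO(\eps^{-2})$ indices suffice in that case. They also proved an $\Omega(\eps^{-4})$ bound for linear sketches \cite{SW23}, which are non-adaptive. We are not aware of an earlier bound of this order for adaptive entry queries.

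\textbf{Extending a sampled solution.} Sketch-and-solve methods for \eqref{eqn:PW} recover the clusters under separation assumptions \cite{ZCY,CMVX}, and they give lower bounds on the $k$-means value in general \cite{CMVX}. Out-of-sample formulas are familiar from the Nystr\"om method \cite{WS} and from SDP embeddings \cite{FADS}. For $b=1$ and $r=2$, max-norm generalization bounds \cite{SS} already imply that $\mathcal{O}(n\eps^{-2})$ scattered entries suffice. That approach leaves an SDP of order $n$ to be solved.

\textbf{Techniques.} We use smoothing \cite{Nesterov}, matrix entropy \cite{TRW}, and the principle that regularization gives stability and hence generalization \cite{BE,SSSS}. The cancellation in Lemma~\ref{lem:avg} follows the second-moment argument of Feldman and Vondr\'ak \cite{FV}. The repeated doubling in our lower bound is modeled on the Cauchy--Schwarz arguments for uniformity norms \cite{Gowers}.

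\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Method & Problem & Sample size & Output\\
\midrule
\cite{LYFC} & affine constraints & $\mathcal{O}(\eps^{-3})$ gradients of order $n$ & solution\\
\cite{BHHS} & Lipschitz, bounded vectors & $\mathrm{poly}(1/\eps)$ points & value\\
\cite{SW25} & eigenvalues & $\tO(\eps^{-2})$ points & value\\
Theorem~\ref{thm:main} & \eqref{eqn:P} & $\tO(\eps^{-2})$ points & value and solution\\
Theorem~\ref{thm:constr} & \eqref{eqn:C} & $\tO(\eps^{-2})$ points & solution\\
\bottomrule
\end{tabular}
\caption{Guarantees that make no assumption on how the data were generated.}
\end{table}

\section{Lower Bounds}

Linear objectives already show that the bounds above are nearly tight.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $0<\eps\le1/8$, $n\ge C\eps^{-2}$ and $b\in[1,\infty]$. Consider the objectives $F(K)=-\E W_{xy}K_{xy}$ with symmetric $W\in[-1,1]^{n\times n}$, and randomized algorithms that read entries of $W$ adaptively. In the worst case:
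\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item estimating $F^\star$ within $\eps$ with probability $2/3$ requires $\eps^{-4}\,2^{-C\sqrt{\log(1/\eps)}}$ entries;
\item the same task requires entries that involve $\eps^{-2}/C$ distinct datapoints;
\item returning $K\in\cX$ with $\E F(K)\le F^\star+\eps$ requires $n\eps^{-2}/C$ entries.
\end{enumerate}
\end{theorem}

\textit{Proof sketch.} We plant a weak rank-one signal in a random sign matrix. Parts (b) and (c) follow from standard information bounds. For (a), the usual second moment involves two copies of the signal, and adaptive queries might correlate with their product. We bound this correlation by a moment with four copies, that one by a moment with eight, and so on. Each doubling gains a small factor, and after about $\sqrt{\log(1/\eps)}$ doublings a trivial estimate suffices. Appendix~\ref{app:lower} has the complete proof.\hfill$\square$

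\section{Conclusions}

An SDP with local costs and constraints can be solved to accuracy $\eps$ from its interactions with $\tO(\eps^{-2})$ datapoints, whatever its size, and this number is optimal up to logarithms. The errors are additive and averaged, so the result is informative for dense problems, and it does not give exact feasibility in \eqref{eqn:C}. The algorithm solves one small SDP for each row. We have not optimized this cost or tested it numerically. It remains open whether a few conditional gradient steps per row can give the same rate, and whether the subpolynomial loss in Theorem~\ref{thm:lower}(a) can be removed.

\begin{thebibliography}{99}\small
\bibitem{AVKK} N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. \emph{J. Comput. Syst. Sci.}, 2003.
\bibitem{AY} H. Araki, S. Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.}, 1981.
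\bibitem{AN} K. Asgari, M. Neely. Nonsmooth projection-free optimization with functional constraints. Preprint, 2023.
\bibitem{BHHS} B. Barak, M. Hardt, T. Holenstein, D. Steurer. Subsampling mathematical relaxations and average-case complexity. arXiv:0911.5526.
\bibitem{BDDMR} R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, A. Ray. Sublinear time eigenvalue approximation via random sampling. \emph{ICALP}, 2023.
\bibitem{BE} O. Bousquet, A. Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem{BDGV} F. Brand\~ao, A. Dalzell, A. Gily\'en, F. Vasconcelos. Solving sparse SDPs in sublinear time: a classical algorithm inspired by the quantum OR lemma. arXiv:2609.40302.
\bibitem{CMVX} C. Clum, D. Mixon, S. Villar, K. Xie. Sketch-and-solve approaches to $k$-means clustering by semidefinite programming. arXiv:2211.15744.
\bibitem{Dresdner} G. Dresdner, M.-L. Vladarean, G. R\"atsch, F. Locatello, V. Cevher, A. Yurtsever. Faster one-sample stochastic conditional gradient method for composite convex minimization. \emph{AISTATS}, 2022.
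\bibitem{FADS} M. Fanuel, A. Aspeel, J.-C. Delvenne, J. Suykens. Positive semi-definite embedding for dimensionality reduction and out-of-sample extensions. \emph{SIAM J. Math. Data Sci.}, 2022.
\bibitem{FV} V. Feldman, J. Vondr\'ak. Generalization bounds for uniformly stable algorithms. \emph{NeurIPS}, 2018.
\bibitem{GH} D. Garber, E. Hazan. Almost optimal sublinear time algorithm for semidefinite programming. arXiv:1208.5211.
\bibitem{GGR} O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. \emph{J. ACM}, 1998.
\bibitem{Gowers} W. T. Gowers. A new proof of Szemer\'edi's theorem. \emph{GAFA}, 2001.
\bibitem{LYFC} F. Locatello, A. Yurtsever, O. Fercoq, V. Cevher. Stochastic Frank-Wolfe for composite convex minimization. \emph{NeurIPS}, 2019.
\bibitem{Nesterov} Y. Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 2005.
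\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{PW} J. Peng, Y. Wei. Approximating $k$-means-type clustering via semidefinite programming. \emph{SIAM J. Optim.}, 2007.
\bibitem{RV} M. Rudelson, R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM}, 2007.
\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 2010.
\bibitem{SS} N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. \emph{COLT}, 2005.
\bibitem{SW23} W. Swartworth, D. Woodruff. Optimal eigenvalue approximation via sketching. \emph{STOC}, 2023.
\bibitem{SW25} W. Swartworth, D. Woodruff. Tight sampling bounds for eigenvalue approximation. \emph{SODA}, 2025.
\bibitem{TJNO} K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. \emph{NeurIPS}, 2020.
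\bibitem{TRW} K. Tsuda, G. R\"atsch, M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{JMLR}, 2005.
\bibitem{VAHC} M.-L. Vladarean, A. Alacaoglu, Y.-P. Hsieh, V. Cevher. Conditional gradient methods for stochastically constrained convex minimization. \emph{ICML}, 2020.
\bibitem{WS} C. Williams, M. Seeger. Using the Nystr\"om method to speed up kernel machines. \emph{NIPS}, 2000.
\bibitem{YFLC} A. Yurtsever, O. Fercoq, F. Locatello, V. Cevher. A conditional gradient framework for composite convex minimization with applications to semidefinite programming. \emph{ICML}, 2018.
\bibitem{YTFUC} A. Yurtsever, J. Tropp, O. Fercoq, M. Udell, V. Cevher. Scalable semidefinite programming. arXiv:1912.02949.
\bibitem{ZCY} Y. Zhuang, X. Chen, Y. Yang. Sketch-and-lift: scalable subsampled semidefinite program for $K$-means clustering. arXiv:2201.08226.
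\end{thebibliography}

\appendix

\section{A Review of Smoothing and Matrix Entropy}

Let $\psi$ be convex and $1$-Lipschitz on $\R$. Its Moreau envelope $g(t)=\psi^\alpha(t)=\min_s\{\psi(s)+(t-s)^2/(2\alpha)\}$ is convex, $1$-Lipschitz and $1/\alpha$-smooth. It satisfies $\psi-\alpha/2\le g\le\psi$ and
\begin{equation}\label{eqn:moreau}
\frac\alpha2\big(g'(s)-g'(t)\big)^2\le g(s)-g(t)-g'(t)(s-t)\le\frac{(s-t)^2}{2\alpha}.
\end{equation}
Let $D_R(Y,X)=R(Y)-R(X)-\ip{\nabla R(X)}{Y-X}$. For $U\in\R^{N\times N}$, let $\rho(U)=R(UU^\top)$.

\begin{lemma}\label{lem:spec}
Let $X,Y\in\mathbb{S}_+^N$ and $U,V\in\R^{N\times N}$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\tr X\le1$, then $0\le R(X)\le3L$.
\item $\norm{Y^{1/2}-X^{1/2}}_F\le D_R(Y,X)^{1/2}+\alpha$.
\item $\norm{(UU^\top)^{1/2}-(VV^\top)^{1/2}}_F\le\sqrt2\,\norm{U-V}_F$ \emph{(see \cite{AY})}.
\item $\nabla\rho$ is $CL$-Lipschitz on $\{\norm U_F\le2\}$, and shrinking a row of $U$ does not increase $\rho(U)$.
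\end{enumerate}
\end{lemma}

\begin{proof}
We have $h(0)=0$ and $h'(t)=\log(1+t/\tau)$. Hence $0\le h(t)\le t\log(1+N^2)$ on $[0,1]$, which gives (a).

If symmetric matrices $P,Q$ have eigenpairs $(\lambda_i,u_i)$ and $(\mu_j,v_j)$, then
\[
\tr g_1(P)g_2(Q)=\sum_{i,j}g_1(\lambda_i)g_2(\mu_j)\ip{u_i}{v_j}^2 .
\]
Scalar inequalities between sums of such products therefore carry over to traces. From $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$ we get
\[
D_R(Y,X)\ge\norm{(Y+\tau I)^{1/2}-(X+\tau I)^{1/2}}_F^2 .
\]
Since $0\preceq(X+\tau I)^{1/2}-X^{1/2}\preceq\sqrt\tau I$, and likewise for $Y$, removing the shifts changes the norm by at most $\sqrt{N\tau}=\alpha$. This proves (b).

The same principle gives $\norm{g(P)-g(Q)}_F\le\mathrm{Lip}(g)\norm{P-Q}_F$. Apply it to the dilations $\widetilde U=\left(\begin{smallmatrix}0&U\\U^\top&0\end{smallmatrix}\right)$ and $\widetilde V$. The choice $g(t)=|t|$ gives (c). For (d), let $g(t)=h(t^2)$. Then $\rho(U)=\frac12\tr g(\widetilde U)$, and $\nabla\rho(U)$ is the upper right block of $g'(\widetilde U)$. On $[-2,2]$ we have $0\le g''\le2\log(1+4N^2)+4$. Finally, $\rho(U)=\tr h(U^\top U)$, the function $h$ is increasing, and shrinking a row decreases $U^\top U$.
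\end{proof}

\section{Stability of the Sampled Program}\label{app:stab}

In this section the datapoints in the slots are arbitrary. Let $B_S(Y,X)\in\R_+^p$ list the Bregman divergences of the row-sum parts of $F_{S,1},\dots,F_{S,p}$.

\begin{lemma}\label{lem:opt}
Let $X=X_S$ and $\kappa=1/(1-\tr X)$. Let $w$ be the probability vector with $w_j\propto e^{F_{S,j}(X)/\alpha}$. Then every $Y\in\cD_S$, of any trace, satisfies
\[
\ip w{F_S(Y)-F_S(X)}+\alpha\big(R(Y)-R(X)\big)+\alpha\kappa\tr(Y-X)\ge\alpha D_R(Y,X)+\ip w{B_S(Y,X)}.
\]
\end{lemma}

\begin{proof}
By the chain rule, the convex function $\ip w{F_S}+\alpha R+\alpha\kappa\tr$ has the same directional derivatives at $X$ as $J_S$. Its derivative in the direction $Y-X$ is therefore nonnegative. The increase of each convex summand from $X$ to $Y$ is at least its directional derivative. For a differentiable summand, the excess is its Bregman divergence.
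\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
For every $S\subseteq[N]$, we have $\sum_{y\in S}\norm{A_S-A_{S\setminus y}}_F^2\le CL^2$.
\end{lemma}

\begin{proof}
Fix $y\in S$ and put $T=S\setminus y$. Let $X,A,w,\kappa$ belong to the program on $T$, and let $X',A',w',\kappa'$ belong to the program on $S$. Let $u$ be row $y$ of $A'$, and set
\[
s=\norm u^2=X'_{yy},\qquad\sigma=\sqrt s+\alpha,\qquad H=\norm{A-A'}_F .
\]
We prove that $H\le CL\sigma$. This suffices, since the sum of $\sigma^2$ over $y$ is at most $2\tr X'+2N\alpha^2\le4$.

Consider matrices $U$ with $\norm U_F\le1$ whose rows $U_i$ vanish for $i\notin T$. Write $U_+=U+e_yu^\top$ and
\[
\Delta(U)=F_S(U_+U_+^\top)-F_T(UU^\top).
\]
Two such matrices are $A$ and $M=A'-e_yu^\top$. They satisfy $M_+=A'$ and $\norm{A-M}_F\le H$. We use the competitors
\[
Y=MM^\top\in\cD_T,\qquad Y'=A_+A_+^\top\in\cD_S .
\]
Thus $Y$ deletes the feature of $y$ from one solution, and $Y'$ inserts it into the other.

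\emph{Step 1: the contribution of one point.} We claim that, for each $j$,
\begin{equation}\label{eqn:delta}
|\Delta_j(U)|\le C\alpha\sigma,\qquad
\Delta_j(A)-\Delta_j(M)\le C\alpha\sigma(\sigma+H)+B_{T,j}(Y,X).
\end{equation}
The quantity $\Delta_j(U)$ has three parts: the tuples that contain $y$, the row term of $y$, and the change in the other row terms.

The tuples containing $l$ given slots have total weight at most $C/N^l$, and $\sum_i\norm{U_i}\le\sqrt N\norm U_F$. In the first part, the values at the origin contribute at most $C/N$. The arguments that involve $y$, and those that do not, contribute at most
\[
\frac C{N^2}\sum_iN|\ip u{U_i}|\le C\alpha\sqrt s
\qquad\text{and}\qquad
\frac C{N^3}\sum_{i,i'}N|\ip{U_i}{U_{i'}}|\le\frac CN,
\]
respectively. The second part has weight $1/N$ and argument $s+\ip u{\sum_iU_i}$, of size at most $2\sqrt{sN}$. So the first two parts are at most $C\alpha\sigma$ in absolute value. The same estimates, applied to differences, show that they are $C\alpha\sigma$-Lipschitz in $U$.

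In the third part, the argument of row $i\in T$ increases by $\ip u{U_i}$. This part is thus at most $\frac1N\sum_i|\ip u{U_i}|\le\alpha\sqrt s$ in absolute value. To compare $A$ with $M$, fix $i$ and put
\[
g=\psi_j^\alpha(z_i;\cdot),\quad t=(X1)_i,\quad t'=(Y1)_i,\quad d=\ip u{A_i},\quad d'=\ip u{M_i}.
\]
By \eqref{eqn:moreau}, convexity and $|g'|\le1$,
\begin{align*}
[g(t+d)-g(t)]-[g(t'+d')-g(t')]
&\le\big(g'(t)-g'(t')\big)d+|d-d'|+\frac{d^2}{2\alpha}\\
&\le\frac\alpha2\big(g'(t)-g'(t')\big)^2+|d-d'|+\frac{d^2}\alpha .
\end{align*}
Sum over $i$ with weight $1/N$. The three terms give at most $B_{T,j}(Y,X)$, $\alpha\sqrt sH$ and $\alpha s$. This proves \eqref{eqn:delta}.

By Lemma~\ref{lem:spec}(d), the gradient of $U\mapsto\rho(U_+)-\rho(U)$ has norm at most $CL\sqrt s$. Hence
\begin{equation}\label{eqn:reg}
[R(Y')-R(X)]-[R(X')-R(Y)]\le CL\sigma H .
\end{equation}

\emph{Step 2: the trace multiplier.} Replace row $y$ of $A'$ by $(1-\eta)u$, where $0<\eta<1$. The Gram matrix stays in $\cD_S$. By the estimates above, each $F_{S,j}$ changes by at most $C\eta\alpha\sqrt s$. The regularizer does not increase, and the trace falls by $(2\eta-\eta^2)s$. Lemma~\ref{lem:opt} with $\eta\to0$ gives
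\begin{equation}\label{eqn:kappa}
\kappa's\le C\sqrt s .
\end{equation}

\emph{Step 3: the exchange.} Apply Lemma~\ref{lem:opt} on $T$ with the competitor $Y$, and on $S$ with the competitor $Y'$. In the second inequality, replace the right side by $0$. We have
\[
F_T(Y)=F_S(X')-\Delta(M),\qquad F_S(Y')=F_T(X)+\Delta(A),
\]
and $\tr(Y-X)=-\tr(Y'-X')=1/\kappa-1/\kappa'-s$. Adding the two inequalities and using \eqref{eqn:reg}, we obtain
\begin{align*}
\alpha D_R(Y,X)+\ip w{B_T(Y,X)}\le{}&\ip{w-w'}{F_S(X')-F_T(X)}+\ip{w'-w}{\Delta(A)}\\
&+\alpha\Big(s(\kappa'-\kappa)-\frac{(\kappa'-\kappa)^2}{\kappa\kappa'}\Big)\\
&+\ip w{\Delta(A)-\Delta(M)}+C\alpha L\sigma H .
\end{align*}
The first inner product on the right equals $-\alpha\ip{w-w'}{\log w-\log w'}$. By Pinsker's inequality, it is at most $-\alpha\norm{w-w'}_1^2$. The second is at most $C\alpha\sigma\norm{w-w'}_1$. So the first line is at most $C\alpha\sigma^2$.

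The second line is nonpositive if $\kappa'\le\kappa$. Otherwise put $\theta=1-\kappa/\kappa'$. The line is then at most $\alpha(s\kappa'\theta-\theta^2)\le\alpha(s\kappa')^2/4$, which is at most $C\alpha\sigma^2$ by \eqref{eqn:kappa}.

In the third line we use \eqref{eqn:delta}, whose Bregman terms cancel those on the left. We are left with
\[
D_R(Y,X)\le C(\sigma^2+L\sigma H).
\]
Lemma~\ref{lem:spec}(c) gives $\norm{Y^{1/2}-A'}_F\le\sqrt{2s}$. With Lemma~\ref{lem:spec}(b), this yields $H\le2\sigma+C(\sigma^2+L\sigma H)^{1/2}$, and so $H\le CL\sigma$.
\end{proof}

\section{Convergence Rate}\label{app:rate}

Now let the $z_i$ be independent and uniform, and put $\beta=L/\sqrt N$. Since the minimizer is unique, permuting the slots permutes the rows and columns of $A_S$ accordingly. Lemma~\ref{lem:stab}, the bound $\norm{A_S}_F\le1$ and exchangeability give the following for $|S|\ge m$ and distinct $i,y\in S$:
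\begin{equation}\label{eqn:exch}
\norm{A_S-A_{S\setminus y}}_{L^2}\le C\beta,\quad
\norm{\sqrt N\row_i(A_S-A_{S\setminus y})}_{L^2}\le C\beta,\quad
\norm{\sqrt N\row_iA_S}_{L^2}\le2 .
\end{equation}

For $T\subseteq Z$ and $x\in[n]$, define $\phi_T(x)\in\R^N$ as follows. Put $x$ in a slot $i\notin T$, take $\sqrt N\row_iA_{T\cup\{i\}}$, and set coordinate $i$ to zero. The choice of slot does not matter. Algorithm~\ref{alg} computes $\phi=\phi_Z$. For $i\in Z$, the vector $\phi_{Z\setminus i}(z_i)$ is $\sqrt N\row_iA_Z$ with its diagonal coordinate set to zero.

\begin{lemma}\label{lem:avg}
Let $\omega$ be a fixed $1$-Lipschitz map from $\R^N$ to a Euclidean space, with $\omega(0)=0$. Then
\[
\Big\Vert\frac1m\sum_{i\in Z}\omega\big(\phi_{Z\setminus i}(z_i)\big)-\E_x\,\omega\big(\phi(x)\big)\Big\Vert_{L^2}\le C\beta .
\]
\end{lemma}

\begin{proof}
Let $g_i=\omega(\phi_{Z\setminus i}(z_i))-\E_x\omega(\phi_{Z\setminus i}(x))$. For $l\ne i$, define $g_i^l$ in the same way with $Z\setminus\{i,l\}$ in place of $Z\setminus i$. Both have mean zero when we average over $z_i$ alone, and $g_i^l$ does not depend on $z_l$. Therefore
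\[
\E\ip{g_i}{g_l}=\E\ip{g_i-g_i^l}{g_l-g_l^i}\le C\beta^2,
\]
by \eqref{eqn:exch} and because centering is a contraction in $L^2$. Also $\E\norm{g_i}^2\le4$. Hence $\norm{\frac1m\sum_ig_i}_{L^2}\le C\beta$. By \eqref{eqn:exch} again, replacing each $\E_x\omega(\phi_{Z\setminus i}(x))$ with $\E_x\omega(\phi_Z(x))$ costs at most $C\beta$.
\end{proof}

The squared feature lengths are bounded only on average, so the trace need not concentrate. The next lemma shows that any excess trace is nevertheless cheap to remove.

\begin{lemma}[Clipping]\label{lem:clip}
Let $P,Q$ be random, finitely supported probability measures on $[0,\infty)$. Suppose that $\int t^2dQ\le1+\gamma$, and that $\norm{\int\omega\,d(P-Q)}_{L^2}\le\gamma$ for every fixed $1$-Lipschitz $\omega$ with $\omega(0)=0$. Let $B$ be the clipping level of $P$, and let $\zeta=\int(t-B)_+dP$. If $B\le\sqrt N$ whenever $\zeta>0$, then $\norm\zeta_{L^2}\le(2+L)\gamma$.
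\end{lemma}

\begin{proof}
Consider the Huber functions $\omega_a(t)=(t-a)_++\min(t,a)^2/(2a)$, which satisfy $\omega_a(t)\le t^2/(2a)$. Put $G(a)=\int\omega_a\,d(P-Q)$. If $\zeta>0$, then $\int\min(t,B)^2dP=1$, and so
\[
\zeta=\int\omega_B\,dP-\frac1{2B}\le G(B)+\frac\gamma2\le\frac\gamma2+|G(1)|+\int_1^{\sqrt N}|aG'(a)|\,\frac{da}a .
\]
Both $\omega_1$ and $a\,\partial_a\omega_a=-\min(t,a)^2/(2a)$ are $1$-Lipschitz in $t$ and vanish at $0$. Minkowski's inequality completes the proof.
\end{proof}

If clipping moves a family of vectors by $\zeta$ on average, it changes the entries of their Gram matrix by at most $2\zeta+\zeta^2$ on average. The functions $F_j(K)$ and $F_{[N],j}(X)$ are $C$-Lipschitz with respect to the mean absolute entry of $K$ and of $NX$, respectively.

\subsection{Proof of Theorem~\ref{thm:main}}

Write $X=X_{[N]}$ and $A=A_{[N]}$. Let $K$ be the Gram matrix of $\phi$ before clipping. The definition of $\cD_S$ gives $\norm{\phi(x)}^2\le\min(b,N)$. Hence $\widehat K\in\cX$, and its rank is at most $m$.

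\emph{Step 1: from the sample to all points.} The slots $I=(m+1,\dots,N)$ hold a uniform tuple that is independent of $\phi$. For $i\in I$, let $u_i$ be $\sqrt N\row_iA$ with the coordinates in $I$ set to zero. Removing the other slots of $I$ one at a time and using \eqref{eqn:exch}, we get
\[
\norm{u_i-\phi(z_i)}_{L^2}\le C\beta .
\]
For distinct $i,i'\in I$, we have $NX_{ii'}-\ip{u_i}{u_{i'}}=N\sum_{l\in I}A_{il}A_{i'l}$. By exchangeability, a diagonal entry of $A$ has second moment at most $1/N$, and an off-diagonal entry at most $2/N^2$. Each product has an off-diagonal factor. Thus the difference has mean absolute value at most $C\alpha$, and
\begin{equation}\label{eqn:pair}
\E\big|NX_{ii'}-\ip{\phi(z_i)}{\phi(z_{i'})}\big|\le C\beta .
\end{equation}

For the row sums, let $\mu_S=A_S1/\sqrt N$ and $\bar\phi=\E_x\phi(x)$. We have
\[
\mu_Z=\frac1N\sum_{i\in Z}\phi_{Z\setminus i}(z_i)+\frac{\operatorname{diag}A_Z}{\sqrt N}.
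\]
Lemma~\ref{lem:avg} with the identity map gives $\norm{\mu_Z-\bar\phi}_{L^2}\le C\beta$, and \eqref{eqn:exch} gives $\norm{\mu_{[N]}-\mu_Z}_{L^2}\le C\beta$. Now $(X1)_i=\ip{\sqrt N\row_iA}{\mu_{[N]}}$, and $\bar\phi$ is supported on $Z$. So for $i\in I$,
\begin{equation}\label{eqn:rowsum}
\E\big|(X1)_i-\ip{\phi(z_i)}{\bar\phi}\big|\le C\beta .
\end{equation}

All tuple terms of $F_{[N],j}(X)$ have the same expectation, and so do all row terms. Moreover $F_{[N],j}(X)\le J_{[N]}(X)=\widehat F$. Thus \eqref{eqn:pair} and \eqref{eqn:rowsum} imply $\E F_j(K)\le\E\widehat F+C\beta$.

\emph{Step 2: clipping.} Let $P$ be the distribution of $\norm{\phi(x)}$ over $x$. Let $Q$ be the empirical distribution of $\norm{\phi_{Z\setminus i}(z_i)}$ over $i\in Z$. Then $\int t^2dQ\le N/m$, and $P$ is supported on $[0,\sqrt N]$. By Lemma~\ref{lem:avg}, we can apply Lemma~\ref{lem:clip} with $\gamma=C\beta$. Since $L\beta$ is bounded,
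\begin{equation}\label{eqn:gen}
\E F_j(\widehat K)\le\E\widehat F+CL\beta\qquad\text{for every }j.
\end{equation}

\emph{Step 3: from all points to the sample.} Let $\phi^\star$ represent a solution $K^\star$ of \eqref{eqn:P}, and set $X^\star_{ii'}=\ip{\phi^\star(z_i)}{\phi^\star(z_{i'})}/N$. The tuple part of $F_{[N],j}(X^\star)$ is a U-statistic. Its kernel has second moment at most $C$, because $\E(K^\star_{xy})^2\le1$. Its variance is therefore at most $C/N$.

In the row part, replace the sample mean of $\phi^\star$ by $\E_x\phi^\star(x)$, and $\psi_j^\alpha$ by $\psi_j$. This costs at most $C\alpha$ in expectation. What remains is an average of independent terms with bounded second moment. Altogether,
\[
\E\max_j|F_{[N],j}(X^\star)-F_j(K^\star)|\le C\alpha .
\]

Next clip the $N$ vectors $\phi^\star(z_i)$. Apply Lemma~\ref{lem:clip} with $P$ the empirical distribution of their lengths, $Q$ the distribution of $\norm{\phi^\star(x)}$, and $\gamma=\alpha$. The condition on $B$ holds because a shortened vector contributes $B^2/N$ to the mean squared length.

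Let $X^\circ$ be the Gram matrix of the clipped vectors, multiplied by $(1-\alpha)/N$. It lies in $\cD_{[N]}$ and has trace at most $1-\alpha$. By Lemma~\ref{lem:spec}(a),
\[
\widehat F\le J_{[N]}(X^\circ)\le\max_jF_{[N],j}(X^\circ)+\alpha(\log p+4L).
\]
Consequently,
\begin{equation}\label{eqn:upper}
\E(\widehat F-F^\star)_+\le CL\beta .
\end{equation}

\emph{Step 4: conclusion.} The first bound of the theorem follows from \eqref{eqn:gen} and \eqref{eqn:upper}. Since $\E\widehat K\in\cX$, convexity and \eqref{eqn:gen} give $F^\star\le\max_j\E F_j(\widehat K)\le\E\widehat F+CL\beta$. Hence
\[
\E|\widehat F-F^\star|=2\,\E(\widehat F-F^\star)_++\E(F^\star-\widehat F)\le CL\beta .
\]
The running time is proved in Appendix~\ref{app:inexact}.\qed

\subsection{Proof of Theorem~\ref{thm:constr}}

We have $|f|,|c|\le M:=r^2+3$ on $\cX$. For $|v|\le M+1$, let
\[
V(v)=\min_{K\in\cX}\max\{f(K)-v,\ c(K)\}.
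\]
This function is continuous and nonincreasing, with $V(f^\star)=0$ and $V(-M-1)\ge1$. After division by $M+2$, it is the value of an instance of \eqref{eqn:P}. Let $\widehat V(v)$ be the rescaled estimate of Algorithm~\ref{alg}. Let $\eta=C\log^2N/\sqrt N$ bound both rescaled errors in Theorem~\ref{thm:main}, and take $N$ large enough that $20\eta\le1$. For a fixed sample, $\widehat V$ is also nonincreasing.

Let $\hat v$ be the smallest point of an $\eta$-grid of $[-M-1,M+1]$ with $\widehat V(\hat v)\le10\eta$, or the largest grid point if there is none. Fix $v_0$ with $V(v_0)=20\eta$. By Markov's inequality, each of the events $\widehat V(f^\star)>10\eta$ and $\widehat V(v_0)\le10\eta$ has probability at most $1/10$. Outside these events, $v_0\le\hat v\le f^\star+\eta$. The median $\bar v$ of $\mathcal{O}(\log(1/\eta))$ independent copies of $\hat v$ therefore lies in this interval with probability at least $1-\eta$.

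Run Algorithm~\ref{alg} at the level $\bar v$ on a fresh sample. Then
\[
\E f(\widehat K)\le\E[\bar v+V(\bar v)]+\eta\le f^\star+C\eta,\qquad
\E\,c(\widehat K)\le\E V(\bar v)+\eta\le C\eta .
\]
It suffices to take $N=\mathcal{O}(\eps^{-2}\log^4(1/\eps))$.\qed

\subsection{Proof of Corollary~\ref{cor:PW}}

Write $X=(11^\top+(k-1)K)/n$, take $b=\infty$, and let
\[
f(K)=-\E\ip{a_x}{a_y}K_{xy},\qquad
c(K)=\E\Big(-K_{xy}-\frac1{k-1}\Big)_++\E_x\big|\E_yK_{xy}\big| .
\]
A feasible $X$ has $1$ as an eigenvector with eigenvalue one, so $X\succeq11^\top/n$. Thus $X$ is feasible for \eqref{eqn:PW} exactly when $K\in\cX$ and $c(K)=0$. Whenever $K1=0$, the cost of $X$ is a constant plus $(k-1)f(K)$.

Apply Theorem~\ref{thm:constr} with accuracy $\eps/(4k)$, and subtract the mean from the features. This makes $K1=0$ and does not increase the trace. It changes the entries by at most $3\,\E_x|\E_y\widehat K_{xy}|\le3c(\widehat K)$ on average. Both claims follow.\qed

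\section{Inexact Solutions of the Sampled Program}\label{app:inexact}

Suppose that we replace each $X_S$ by a feasible $\widetilde X$ with $J_S(\widetilde X)\le J_S(X_S)+N^{-5}$. Since $h''\ge1/2$ on $[0,1]$, we have
\[
\frac\alpha4\norm{\widetilde X-X_S}_F^2\le\alpha D_R(\widetilde X,X_S)\le N^{-5}.
\]
The standard inequality $\norm{\widetilde X^{1/2}-X_S^{1/2}}_{\rm op}\le\norm{\widetilde X-X_S}_{\rm op}^{1/2}$ shows that every $\phi(x)$ moves by at most $2\alpha$. The bound $\norm{\phi(x)}^2\le\min(b,N)$ still holds. So the proof of Theorem~\ref{thm:main} changes only in its constants.

Summing \eqref{eqn:kappa} over $y$ shows that $1-\tr X_S\ge1/(C\sqrt N)$, so we may impose this constraint. The resulting domain contains a ball of radius $1/\mathrm{poly}(N)$ within the matrices supported on $S\times S$. On this domain $J_S$ is convex and $\mathrm{poly}(N)$-Lipschitz. The ellipsoid method therefore reaches accuracy $N^{-5}$ in $\mathrm{poly}(N)$ operations.

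\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\delta=4\eps\le1/2$. For $v\in\{\pm1\}^n$ and a pair $e=\{x,y\}$, write $v_e=v_xv_y$. We take $W$ to have zero diagonal and independent signs above the diagonal. Under $P_0$ these signs are unbiased, and under $P_v$ they have means $\delta v_e$. In the \emph{planted} model, $v$ is uniform and $W\sim P_v$. By fixing its random bits, we may assume that the algorithm is deterministic.

We use three standard facts.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item[$\triangleright$] A symmetric matrix with independent, bounded, centered entries has expected operator norm $\mathcal{O}(\sqrt n)$.
\item[$\triangleright$] For probability measures $\nu,\pi$ and a function $g$,
\begin{equation}\label{eqn:DV}
\E_\nu g\le\mathrm{KL}(\nu\Vert\pi)+\log\E_\pi e^g .
\end{equation}
\item[$\triangleright$] By hypercontractivity \cite[Chapter 9]{OD}, there is an absolute $C_0$ such that, for any fixed set $G$ of $q$ pairs and uniform $\xi\in\{\pm1\}^n$,
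\begin{equation}\label{eqn:chaos}
\E\exp\Big(\frac1{C_0\sqrt q}\sum_{e\in G}\xi_e\Big)\le2 .
\end{equation}
\end{itemize}

Under $P_0$, we have $F^\star\ge-\norm W_{\rm op}/n\ge-\eps/2$ with probability at least $0.99$. In the planted model, $F^\star\le F(vv^\top)\le-3\eps$ with probability at least $0.99$, by Chebyshev's inequality. So the transcripts of a successful estimator must have total variation distance at least $0.3$ under the two models.

\subsection{Part (a)}

Suppose that the algorithm reads exactly $q$ distinct off-diagonal entries, and that $\gamma:=\delta^2\sqrt q\le1$. Let $\mathsf T$ be its transcript, and let $G=G(\mathsf T)$ be the set of pairs it reads. The likelihood ratio of $\mathsf T$ under $P_v$ with respect to $P_0$ is
\[
\Lambda_v=\prod_{e\in G}(1+\delta W_ev_e).
\]

Call a random family $(v^1,\dots,v^d)$ of sign vectors \emph{admissible} if it has the following properties:
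\begin{itemize}[leftmargin=*,itemsep=0pt]
\item[$\triangleright$] the patterns $(v_x^1,\dots,v_x^d)$, $x\in[n]$, are independent and identically distributed;
\item[$\triangleright$] their law is invariant under a global change of sign;
\item[$\triangleright$] $\E v_x^iv_x^l=0$ for $i\ne l$.
\end{itemize}
Draw such a family independently of $\mathsf T\sim P_0$, and put $\mathcal Z=\E\prod_i\Lambda_{v^i}$. Let $\Psi(d)$ be the supremum of $\max\{\log\mathcal Z,0\}$ over admissible families of size $d$. Two independent uniform vectors form an admissible family. The $\chi^2$ divergence between the planted and null transcripts is therefore at most $e^{\Psi(2)}-1$.

\begin{lemma}[Doubling]\label{lem:double}
There is an absolute $C_1\ge1$ such that, for all $d\ge2$,
\[
\Psi(d)\le d^2\delta^2q
\qquad\text{and}\qquad
\Psi(d)\le C_1d^2\gamma\,\big(\Psi(2d)+1\big).
\]
\end{lemma}

\begin{proof}
Fix an admissible family with $\mathcal Z\ge1$. Let $\nu$ be the joint law of the transcript and the family after reweighting by $\prod_i\Lambda_{v^i}/\mathcal Z$. With $\theta=\operatorname{artanh}\delta$, define
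\[
M_e=\frac12\sum_{t=\pm1}\prod_i(1+\delta tv_e^i)=(1-\delta^2)^{d/2}\cosh\Big(\theta\sum_iv^i_e\Big).
\]
Under $P_0$, each answer is a fresh unbiased sign. For a fixed family, $\prod_i\Lambda_{v^i}/\prod_{e\in G}M_e$ is thus the final value of a martingale of mean one. Equivalently, $\E_\nu\prod_{e\in G}M_e^{-1}=1/\mathcal Z$. Jensen's inequality gives
\[
\log\mathcal Z\le\E_\nu\sum_{e\in G}\log M_e .
\]
We have $\log\cosh t\le t^2/2$, and $\theta^2\le\delta^2+\delta^4$ for $\delta\le1/2$. Hence $\log M_e\le d^2\delta^2$, which proves the first claim. Expanding the square and using $\log(1-\delta^2)\le-\delta^2$ also gives
\begin{equation}\label{eqn:logZ}
\log\mathcal Z\le\frac{d\gamma^2}2+\theta^2\sum_{i<l}\E_\nu\sum_{e\in G}v_e^iv_e^l .
\end{equation}

Fix $i<l$, and let $\xi$ be the coordinatewise product of $v^i$ and $v^l$. Before reweighting, $\xi$ is uniform and independent of $\mathsf T$. Call this joint law $\pi$. Under $\nu$, the pair $(\mathsf T,\xi)$ has density $\Phi/\mathcal Z$ with respect to $\pi$, where
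\[
\Phi(\mathsf T,\xi)=\E\Big[\prod_{j=1}^d\Lambda_{v^j}\,\Big|\,\mathsf T,\xi\Big].
\]
By Jensen's inequality, its relative entropy is at most $\log(\E_\pi\Phi^2/\mathcal Z^2)\le\log\E_\pi\Phi^2$.

Take two copies of the family that are conditionally independent given $\xi$. Together they form a family of size $2d$, whose value of $\mathcal Z$ is $\E_\pi\Phi^2$. We check that it is admissible. Its patterns are independent and identically distributed. A global change of sign preserves $\xi_x$, so the conditional law of each copy's pattern is symmetric. This gives the sign invariance, and it makes products across the two copies unbiased. Products within one copy are unbiased by assumption.

The relative entropy is therefore at most $\Psi(2d)$. Under $\pi$, the set $G$ is independent of $\xi$, so \eqref{eqn:DV} and \eqref{eqn:chaos} give
\[
\E_\nu\sum_{e\in G}\xi_e\le C_0\sqrt q\,\big(\Psi(2d)+\log2\big).
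\]
Substituting this in \eqref{eqn:logZ} proves the second claim.
\end{proof}

Let $J=\lceil\sqrt{2\log_2(1/\delta)}\rceil+6$, and suppose that $\gamma\le8^{-J}/C_1$. For $d=2,4,\dots,2^J$, Lemma~\ref{lem:double} gives $\Psi(d)\le2^{-J}(\Psi(2d)+1)$. It also gives $\Psi(2^{J+1})\le4^{J+1}\gamma^2/\delta^2$. Since $2^{-J^2}\le\delta^2$,
\[
\Psi(2)\le2^{1-J}+4^{J+1}\gamma^2\le2^{2-J}\le\frac1{32}.
\]
The total variation distance is then at most $\frac12(e^{1/32}-1)^{1/2}<0.1$. A successful estimator must therefore read more than $\delta^{-4}64^{-J}/C_1^2$ entries. This proves (a).

\subsection{Part (b)}

Suppose that the queries involve at most $s$ datapoints. Both models are invariant under relabeling, so we can simulate the algorithm from the principal submatrix on $[s]$. Let $G$ be the fixed set of its pairs, so that $|G|\le s^2$. If $C_0\delta^2s\le1$, then \eqref{eqn:chaos} and Jensen's inequality give
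\[
1+\chi^2=\E_\xi\prod_{e\in G}(1+\delta^2\xi_e)\le\E_\xi\exp\Big(\delta^2\sum_{e\in G}\xi_e\Big)\le2^{C_0\delta^2s}.
\]
A total variation distance of $0.3$ thus requires $s=\Omega(\delta^{-2})$.

\subsection{Part (c)}

Run the algorithm on the planted model, and suppose that it reads at most $q$ entries. We have $\E F^\star\le-\delta(1-1/n)$. Since $K\succeq0$ and $\tr K\le n$,
\[
-\E F(K)\le\frac{\delta\,\E\,v^\top Kv}{n^2}+\frac{\E\norm{W-\delta vv^\top}_{\rm op}}n .
\]
The last term is $\mathcal{O}(n^{-1/2})$. For $n\ge C\eps^{-2}$, the guarantee therefore forces $\E\,v^\top Kv\ge n^2/2$.

For a fixed $K\in\cX$, a uniform $v$ and a standard Gaussian vector $g$,
\[
\E_ve^{v^\top Kv/(4n)}=\E_g\E_ve^{\ip{K^{1/2}g}{v}/\sqrt{2n}}\le\E_ge^{g^\top Kg/(4n)}=\det\Big(I-\frac K{2n}\Big)^{-1/2}\le\sqrt2 .
\]
Each query adds at most $\delta^2$ to the relative entropy between the transcripts under $P_v$ and $P_0$. Apply \eqref{eqn:DV} to the joint law of $(v,\mathsf T)$, with a reference law under which $v$ is independent of $\mathsf T\sim P_0$. This gives $n/8\le\delta^2q+\log\sqrt2$, and hence $q=\Omega(n\eps^{-2})$.\qed

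\end{document}
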